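\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}
\begin{center}
{\Large \bf A Short Proof of Asymptotic Sub-Optimality for the Generative Model of Quantitative and Qualitative Responses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Data with quantitative and qualitative (QQ) responses can be fitted by the generative method of Kang, Kang, Chen and Deng.
Their main theorem states that the error rate of the resulting multi-class rule approaches the Bayes error.
Its proof needs support recovery, block matrix expansions and an anti-concentration bound.
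We give a short proof based on two elementary facts.
The geometric mean of two normal densities with a common covariance is a multiple of the normal density at their midpoint, and a normal sample mean is independent of the centered sample.
The argument shows that the excess risk is at most of the order of the estimation error, however close or far apart the classes are.
We also show directly that the estimation error vanishes under the stated conditions, so no Lasso or graphical lasso rate has to be quoted.
\end{abstract}

\section{Introduction}
Many studies record a continuous outcome and a class label on the same unit.
A chemical compound, for example, may be described by its mixing enthalpy and by whether it is stable.
For such quantitative and qualitative (QQ) responses, \citet{kang2021} introduced the GAQQ method, which fits a penalized normal model to the predictors and the continuous outcome within each class.
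Their main result, Theorem 1, says that the fitted multi-class rule attains the Bayes error in the limit.
A journal version appeared as \citet{kang2022}; our numbering and our remarks on the conditions refer to the arXiv version.

With more than two classes the error rate has no closed form, and earlier analyses of linear discriminant analysis (LDA) fall roughly into two groups.
The first group bounds the probability that the fitted rule disagrees with the Bayes rule.
It includes \citet{mai2019} and \citet{kang2021}, and more recently \citet{feng2026} for two classes.
\citet{luo2017} split the disagreement over pairs of classes and obtained ratio optimality for any number of classes.
These arguments must control the probability mass near the decision boundaries, and the multi-class results restrict how small and how large the class separation may be.

The second group works with the excess risk itself.
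The classical plug-in inequality \citep[Chapter 2]{devroye1996} bounds it by the mean error of the fitted posterior probabilities, and \citet{girard2009} records the version for two-class discriminant functions.
That bound is simple, but it deteriorates as the classes move apart.
Finer analyses give fast rates for particular estimators \citep{girard2009,cai2019}.
In both groups the intercept needs separate care, because in high dimensions the individual class means need not be estimated consistently.
\citet{shao2011} and \citet{kang2021} handle it by a block decomposition along the selected variables, while \citet{girard2009} and \citet{bing2022} estimate it from a separate sample.

This note simplifies the proof for the GAQQ rule in two ways and completes it in a third.
First, we apply the plug-in inequality to each pair of classes under the normal law centered at their midpoint.
This brings out the classical coefficient $e^{-D^2/8}$ of \citet{bhatta1943}, where $D$ is the Mahalanobis distance, and it absorbs every factor that grows with $D$.
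No anti-concentration bound or tuned threshold is needed.
Second, the penalty leaves the overall mean free, so the only large part of the error in the fitted means is independent of the fitted directions.
The benefit of sample splitting is thus available without splitting, and variable selection plays no role.
These two steps replace Lemmas 2--4 of \citet{kang2021} together with the proof of their Theorem 1.
Third, a short induction proves consistency of the estimates, which that paper obtains by citation.

Section \ref{sec:method} recalls the method, Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} discusses their scope.
The Appendix contains the proofs.

\section{The GAQQ Method}\label{sec:method}
\subsection{The Model}
Let $W=(X',y)'\in\mathbb{R}^p$ collect the predictors $X$ and the quantitative response $y$, and let $Z\in\{1,\ldots,K\}$ be the qualitative response.
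The model is
\[
\Pr(Z=k)=\pi_k,\qquad W\mid Z=k\ \sim\ N(\mu_k^0,\Sigma^0),\qquad C^0=(\Sigma^0)^{-1}.
\]
The training sample $\mathcal{T}$ consists of $n$ independent copies $(w_i,z_i)$, with overall mean $\bar w$ and class proportions $\hat\pi_k$.
As in the original proof, $K$ is fixed, while $p$ and the parameters may vary with $n$.
Put $\delta_k=(\mu_k-\mu_1)/K$.
For given $\lambda_1,\lambda_2\ge0$, the method applies alternating minimization to
\begin{equation}\label{eq:obj}
-n\ln|C|+\sum_{i=1}^n(w_i-\mu_{z_i})'C(w_i-\mu_{z_i})+\lambda_1\sum_{i\ne j}|c_{ij}|+\lambda_2\sum_{k=2}^K|\mu_k-\mu_1|_1 .
\end{equation}

\begin{algorithm}[\citealp{kang2021}]\label{alg}
\noindent

{\bf Step 0}: Start each $\mu_k$ at the sample mean of class $k$.

{\bf Step 1}: Minimize \eqref{eq:obj} over positive definite $C$, a graphical lasso problem.

{\bf Step 2}: Minimize \eqref{eq:obj} over $\mu_1,\ldots,\mu_K$, a Lasso problem.

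{\bf Step 3}: Return to Step 1 unless $C$ and the $\delta_k$ have changed by less than given tolerances.
\end{algorithm}

Denote the output by $\hat\mu_k$, $\hat\delta_k$ and $\hat C=\hat\Sigma^{-1}$. It has two immediate properties.
\begin{itemize}
\item (P1) $\sum_k\hat\pi_k\hat\mu_k=\bar w$.
\item (P2) $\hat C$ and the $\hat\delta_k$ depend only on the labels and the centered vectors $w_i-\bar w$.
\end{itemize}
For (P1), a common shift of the $\mu_k$ does not change the penalty.
So the gradient of the quadratic term with respect to this shift, $-2nC(\bar w-\sum_k\hat\pi_k\mu_k)$, is zero after Step 2.
For (P2), translating all the $w_i$ translates every iterate of the means and leaves every iterate of $C$ unchanged.

\subsection{Model Prediction}
On means and covariance matrices, a subscript $X$ denotes the block belonging to the predictors.
We write $C_X^0=(\Sigma_X^0)^{-1}$ and $\hat C_X=\hat\Sigma_X^{-1}$.
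For a new $x$, let $\hat y_k$ be the fitted conditional mean of $y$ in class $k$, and let $\hat p_k$ be the $N(\hat\mu_k,\hat\Sigma)$ density at $(x',\hat y_k)'$.
The GAQQ rule selects the class with the largest $\hat\pi_k\hat p_k$.

Now $\hat p_k$ is the marginal density of $x$ times the conditional density of $y$ at its own mean, and the second factor does not depend on $k$.
Hence, as \citet{kang2021} also observe, the rule is LDA on the predictors:
\begin{equation}\label{eq:rule}
\hat Z(x)=\arg\max_k\ \hat\pi_k\hat f_k(x),\qquad \hat f_k\ \text{the density of }N(\hat\mu_{kX},\hat\Sigma_X).
\end{equation}

\section{Theoretical Properties}\label{sec:theory}
Let $R_{PROP}(\mathcal{T})$ be the misclassification rate of \eqref{eq:rule} given $\mathcal{T}$, and let $R_{Bayes}$ be the Bayes error for predicting $Z$ from $X$.
The following term is due to \citet{shao2011}.

\begin{definition}
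The rule is asymptotically sub-optimal when $R_{PROP}(\mathcal{T})-R_{Bayes}\stackrel{P}{\to}0$.
\end{definition}

We write $\|\cdot\|$ for the Euclidean and spectral norms.
Let $\tilde s_k$ and $s_k$ count the nonzero entries of $\delta_k^0$ and $\delta_{kX}^0$, and put $\tilde s=\max_k\tilde s_k$.
Set $\Delta_k^2=(\delta_{kX}^0)'C_X^0\delta_{kX}^0$, $\Delta=\max_k\Delta_k$, and $S_{h;p}=\max_i\sum_j|\sigma_{ij}^0|^h$ for some $0\le h<1$.
Among conditions (C1)--(C7) of \citet{kang2021}, the following are relevant here.
\begin{itemize}
\item (C1) The eigenvalues of $C^0$ lie in $(\theta^{-1},\theta)$ for a constant $\theta$.
\item (C2) Both $\lambda_1$ and $\lambda_2$ are $O(\sqrt{\log p/n})$.
\item (C5) For some $0\le c_1<c_2\le1$, we have $\tilde s=O(n^{c_1})$, $\lambda_2=o(n^{(c_2-c_1+1)/2})$ and $p=o(\lambda_2^2/n)$.
\item (C7) Each $K\pi_k$ lies in $[c_4^{-1},c_4]$ for a constant $c_4$.
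\end{itemize}
The others are a restricted eigenvalue condition (C3) with constants $\varphi_k$, an irrepresentable condition (C4), a minimum signal clause in (C5), and a lower bound (C6) on the class separation.
None of them enters our proofs.
The original argument starts from the rates
\begin{equation}\label{eq:quoted}
\|\hat C_X-C_X^0\|=O_p(d_n),\qquad \|\hat\delta_{kX}-\delta_{kX}^0\|=O_p(b_k^{(n)}),
\end{equation}
which it quotes from the literature.
Here $d_n=S_{h;p}(\log p/n)^{(1-h)/2}$ and $b_k^{(n)}=\{\tilde s_k\log p/(n\varphi_k^2)\}^{1/2}$.

\begin{theorem}[\citealp{kang2021}, Theorem 1]\label{thm:main}
Suppose that (C1)--(C7) hold and
\[
\xi_n=\max_{2\le k\le K}\max\Big\{d_n,\ \frac{b_k^{(n)}}{\Delta_k},\ \frac{\sqrt{s_kS_{h;p}}}{\sqrt n\,\Delta_k}\Big\}\to0 .
\]
Suppose also that either (1) $\Delta$ is bounded, or (2) $\Delta\to\infty$ and $\Delta^2\xi_n^{1-2\alpha}\to0$ for some $\alpha\in(0,1/2)$.
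Then the GAQQ rule is asymptotically sub-optimal.
\end{theorem}

We deduce this from the following stronger statement.

\begin{theorem}\label{thm:rate}
Suppose that (C1) and (C7) hold, and that
\begin{equation}\label{eq:cons}
\|\hat C_X-C_X^0\|+\max_k\|\hat\delta_{kX}-\delta_{kX}^0\|=O_p(r_n)
\end{equation}
for a sequence $r_n\to0$ with $r_n\ge n^{-1/2}$.
Then $R_{PROP}(\mathcal{T})-R_{Bayes}=O_p(r_n)$.
\end{theorem}

Theorem \ref{thm:rate} places no restriction on $p$ or on the distances between classes, and it accounts for unequal, estimated priors.
Given \eqref{eq:quoted}, it yields Theorem \ref{thm:main} at once.
The next result is needed only if one does not wish to take \eqref{eq:quoted} on trust.

\begin{proposition}\label{prop}
Under (C1) and (C7), the output of Algorithm \ref{alg} satisfies \eqref{eq:cons} with
\[
r_n=\sqrt{p/n}+p\lambda_1/n+\sqrt{\tilde s}\,\lambda_2/n,
\]
provided that this quantity tends to zero.
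\end{proposition}

One point about the conditions needs attention.
As printed, the bound on $\lambda_2$ in (C2) is incompatible with the clause $p=o(\lambda_2^2/n)$ in (C5).
We do not exploit this conflict, and our proof covers each of the following ways of removing it.
\begin{itemize}
\item[(a)] Replace (C2)--(C5) by the rates \eqref{eq:quoted}, which is where the original proof begins. The dimension $p$ is then arbitrary.
\item[(b)] Keep every condition except the bound on $\lambda_2$ in (C2).
\item[(c)] Keep (C2), and replace the clause $p=o(\lambda_2^2/n)$ by $p=o(n)$, which (C5) implies.
\end{itemize}
In (b) and (c) no estimation rate is assumed.
Since (b) only deletes a hypothesis, it contains Theorem \ref{thm:main} exactly as printed.

\section{Discussion}\label{sec:discussion}
The sub-optimality of the GAQQ rule requires only consistent estimates of the precision matrix and the mean differences.
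The proof of Theorem \ref{thm:rate} uses nothing about the method beyond (P1), (P2) and \eqref{eq:rule}.
It therefore applies to other penalties, and to tuning parameters selected from the centered data, for example by BIC.
We do not claim that the rate $r_n$ is sharp; \citet{cai2019} obtain quadratic rates for their estimator.

Two matters lie outside this note.
When $p\ge n$, a case that (C5) excludes, the rates \eqref{eq:quoted} remain an input, as they are in \citet{kang2021}, and we have not proved them for Algorithm \ref{alg}.
We have also not revisited the two-class refinements or the result on predicting $y$, which are Theorems 2--4 of that paper.

\begin{thebibliography}{99}

\bibitem[Bhattacharyya(1943)]{bhatta1943}
Bhattacharyya A. On a measure of divergence between two statistical populations defined by their probability distributions. Bulletin of the Calcutta Mathematical Society 1943;35:99--109.

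\bibitem[Bing and Wegkamp(2022)]{bing2022}
Bing X, Wegkamp M. Interpolating discriminant functions in high-dimensional Gaussian latent mixtures. arXiv:2210.14347; 2022.

\bibitem[B\"uhlmann and van de Geer(2011)]{buhlmann2011}
B\"uhlmann P, van de Geer S. Statistics for High-Dimensional Data. Springer; 2011.

\bibitem[Cai and Zhang(2019)]{cai2019}
Cai TT, Zhang L. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. Journal of the Royal Statistical Society, Series B 2019;81:675--705.

\bibitem[Devroye et~al.(1996)]{devroye1996}
Devroye L, Gy\"orfi L, Lugosi G. A Probabilistic Theory of Pattern Recognition. Springer; 1996.

\bibitem[Feng(2026)]{feng2026}
Feng L. High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944; 2026.

\bibitem[Friedman et~al.(2008)]{friedman2008}
Friedman J, Hastie T, Tibshirani R. Sparse inverse covariance estimation with the graphical lasso. Biostatistics 2008;9:432--441.

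\bibitem[Girard(2009)]{girard2009}
Girard R. Fast rate of convergence in high dimensional linear discriminant analysis. arXiv:0909.2191; 2009.

\bibitem[Kang et~al.(2021)]{kang2021}
Kang X, Kang L, Chen W, Deng X. A generative approach to joint modeling of quantitative and qualitative responses. arXiv:2102.09448; 2021.

\bibitem[Kang et~al.(2022)]{kang2022}
Kang X, Kang L, Chen W, Deng X. A generative approach to modeling data with quantitative and qualitative responses. Journal of Multivariate Analysis 2022;190:104952.

\bibitem[Luo and Qi(2017)]{luo2017}
Luo R, Qi X. Asymptotic optimality of sparse linear discriminant analysis with arbitrary number of classes. Scandinavian Journal of Statistics 2017;44:598--616.

\bibitem[Mai et~al.(2019)]{mai2019}
Mai Q, Yang Y, Zou H. Multiclass sparse discriminant analysis. Statistica Sinica 2019;29:97--111.

\bibitem[Shao et~al.(2011)]{shao2011}
Shao J, Wang Y, Deng X, Wang S. Sparse linear discriminant analysis by thresholding for high dimensional data. Annals of Statistics 2011;39:1241--1265.

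\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin R. High-Dimensional Probability. Cambridge University Press; 2018.

\end{thebibliography}

\section*{Appendix}
Lemma \ref{lem} and the proof of Theorem \ref{thm:rate} concern only the parameters of $X$, so there we omit the subscript $X$ and the superscript $0$.
Let $f_k$ be the density of $N(\mu_k,\Sigma)$.
For a pair $k<l$, suppressing the indices, put
\[
\nu=\mu_k-\mu_l,\qquad m=(\mu_k+\mu_l)/2,\qquad \beta=C\nu,\qquad D^2=\nu'C\nu,
\]
\[
L(x)=\ln\frac{\pi_kf_k(x)}{\pi_lf_l(x)}=\ln\frac{\pi_k}{\pi_l}+\beta'(x-m).
\]
Define $\hat\nu,\hat m,\hat\beta,\hat L$ in the same way from the estimates.
Given $\mathcal{T}$, if $x$ is drawn from $N(m,\Sigma)$, then $V=\hat L(x)-L(x)$ is normal with mean and variance
\begin{equation}\label{eq:av}
a=\ln\frac{\hat\pi_k\pi_l}{\hat\pi_l\pi_k}-\hat\beta'(\hat m-m),\qquad v^2=(\hat\beta-\beta)'\Sigma(\hat\beta-\beta).
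\end{equation}
Let $\eta=\sqrt{a^2+v^2}$.

\begin{lemma}\label{lem}
For any values of the estimates,
\[
0\le R_{PROP}(\mathcal{T})-R_{Bayes}\le\sum_{k<l}\eta_{kl}\exp\Big(\frac{\eta_{kl}^2}{4}-\frac{D_{kl}^2}{8}\Big).
\]
\end{lemma}

\begin{proof}
A rule $T$ is correct with probability $\int\pi_{T(x)}f_{T(x)}(x)\,dx$, and the Bayes rule maximizes the integrand.
Let $A_{kl}$ be the set where one of the two rules selects $k$ and the other selects $l$. Then
\[
R_{PROP}(\mathcal{T})-R_{Bayes}=\sum_{k<l}\int_{A_{kl}}|\pi_kf_k-\pi_lf_l| .
\]
On $A_{kl}$ we have $L\hat L\le0$, and so $|L|\le|\hat L-L|$.
Completing the square gives $\sqrt{f_kf_l}=e^{-D^2/8}f$, where $f$ is the density of $N(m,\Sigma)$.
Therefore
\[
\int_{A_{kl}}|\pi_kf_k-\pi_lf_l|=\int_{A_{kl}}2\sinh\Big(\frac{|L|}{2}\Big)\sqrt{\pi_k\pi_lf_kf_l}\le e^{-D^2/8}\,\E\Big[2\sinh\frac{|V|}{2}\Big].
\]
By the Cauchy--Schwarz inequality and the bounds $\cosh a\le e^{a^2/2}$ and $e^t-1\le te^t$,
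\[
\Big(\E\Big[2\sinh\frac{|V|}{2}\Big]\Big)^2\le2(\E\cosh V-1)=2(e^{v^2/2}\cosh a-1)\le\eta^2e^{\eta^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rate}}]
Fix a pair $k<l$.
By (C1), the eigenvalues of $\Sigma$ lie in $(\theta^{-1},\theta)$, so $\|\nu\|\le\sqrt\theta D$.
By \eqref{eq:cons}, the $K$ errors $\hat\mu_g-\mu_g$ lie within distance $O_p(r_n)$ of each other.
In particular $\|\hat\nu-\nu\|=O_p(r_n)$, and the identity $\hat\beta-\beta=\hat C(\hat\nu-\nu)+(\hat C-C)\nu$ gives
\begin{equation}\label{eq:slope}
\|\hat\beta-\beta\|=(1+D)\,O_p(r_n),\qquad \|\hat\beta\|=(1+D)\,O_p(1).
\end{equation}

For the intercept, let $\bar\varepsilon=\sum_g\hat\pi_g(\hat\mu_g-\mu_g)$.
Both $\bar\varepsilon$ and $\hat m-m$ are weighted averages of the errors $\hat\mu_g-\mu_g$, so $\|\hat m-m-\bar\varepsilon\|=O_p(r_n)$.
By (P1), $\bar\varepsilon=\bar x-\sum_g\hat\pi_g\mu_g$, where $\bar x$ is the predictor block of $\bar w$.
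Thus $\bar\varepsilon\sim N(0,\Sigma/n)$ given the labels.
Also given the labels, $\bar w$ is jointly normal and uncorrelated with the vectors $w_i-\bar w$, so by (P2) $\bar\varepsilon$ is independent of $\hat\beta$.
Hence $\hat\beta'\bar\varepsilon\sim N(0,\hat\beta'\Sigma\hat\beta/n)$ given the labels and $\hat\beta$, and
\begin{equation}\label{eq:intercept}
|\hat\beta'(\hat m-m)|\le|\hat\beta'\bar\varepsilon|+\|\hat\beta\|\,\|\hat m-m-\bar\varepsilon\|=(1+D)\,O_p(r_n).
\end{equation}

By (C7), $\ln(\hat\pi_g/\pi_g)=O_p(n^{-1/2})$ for each $g$.
Together with \eqref{eq:av}--\eqref{eq:intercept}, this shows that $\tau=\eta/\sqrt{1+D^2}$ is $O_p(r_n)$.
With probability tending to one we have $\tau\le1/2$, and then
\[
\eta\,e^{\eta^2/4-D^2/8}\le\tau\sqrt{1+D^2}\,e^{(1-D^2)/16}\le2\tau,
\]
since the factor multiplying $\tau$ is largest at $D^2=7$.
Lemma \ref{lem} completes the proof.
\end{proof}

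\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Under (a), we have $b_k^{(n)}\le\Delta\xi_n\to0$.
The limit is clear in case (1), and in case (2) it follows from $(\Delta\xi_n)^2\le\Delta^2\xi_n^{1-2\alpha}$ once $\xi_n\le1$.
Also $d_n\le\xi_n\to0$.
So Theorem \ref{thm:rate} applies with $r_n=d_n+\max_kb_k^{(n)}+n^{-1/2}$.

Under (b), condition (C5) gives $p=o(n^{c_2-c_1})=o(n)$ and $\tilde s\lambda_2^2/n^2=o(n^{c_2-1})=o(1)$, and then (C2) gives $\lambda_1\to0$.
Under (c), we have $\tilde s\le p=o(n)$ and $\lambda_1,\lambda_2\to0$.
In both cases the $r_n$ of Proposition \ref{prop} tends to zero, and Theorem \ref{thm:rate} applies again.
\end{proof}

The last proof combines the stationarity equation of the graphical lasso \citep{friedman2008} with the basic inequality of the Lasso \citep[Chapter 6]{buhlmann2011}.
It quotes one standard fact \citep[Theorem 4.7.1]{vershynin2018}: if $\varepsilon_1,\ldots,\varepsilon_n$ are independent $N(0,\Sigma^0)$ vectors in $\mathbb{R}^p$ and $p\le n$, then $\tilde\Sigma=n^{-1}\sum_i\varepsilon_i\varepsilon_i'$ satisfies $\E\|\tilde\Sigma-\Sigma^0\|\le c_0\|\Sigma^0\|\sqrt{p/n}$ for an absolute constant $c_0$.

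\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Let $\varepsilon_i=w_i-\mu_{z_i}^0$, with class averages $\bar\varepsilon_k$.
For the current means in Algorithm \ref{alg}, put $u_k=\mu_k-\mu_k^0$ and
\[
q^2=\sum_k\hat\pi_k\|u_k\|^2,\qquad t^2=\sum_k\hat\pi_k\|\bar\varepsilon_k\|^2 .
\]
Then $\E t^2\le K\theta p/n$.
We work on the event $\min_k\hat\pi_k\ge1/(2Kc_4)$, whose probability tends to one.
On it, $\sum_k\|u_k-u_1\|\le cq$ for a constant $c$.

The solution of Step 1 satisfies $C^{-1}=n^{-1}\sum_i(\varepsilon_i-u_{z_i})(\varepsilon_i-u_{z_i})'+\lambda_1G/n$, where the subgradient $G$ has entries in $[-1,1]$.
Expanding the product and using $\|G\|\le p$, we get
\begin{equation}\label{eq:step1}
\|C^{-1}-\Sigma^0\|\le\|\tilde\Sigma-\Sigma^0\|+p\lambda_1/n+q^2+2qt .
\end{equation}
If the right side is at most $1/(2\theta)$, the sum over $i$ is positive definite, so the solution exists, and its eigenvalues lie in $[1/(2\theta),2\theta]$.

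For such a $C$, compare the value of \eqref{eq:obj} at the solution of Step 2 with its value at the true means.
Only coordinates in the support of $\delta_k^0$ can lower the $k$th penalty term, so
\[
\frac{q^2}{2\theta}\le\sum_k\hat\pi_ku_k'Cu_k\le2\sum_k\hat\pi_ku_k'C\bar\varepsilon_k+\frac{\lambda_2\sqrt{\tilde s}}{n}\sum_k\|u_k-u_1\|\le\Big(4\theta t+\frac{c\lambda_2\sqrt{\tilde s}}{n}\Big)q .
\]
Thus Step 2 returns means with $q\le\rho$, where $\rho=8\theta^2t+2c\theta\lambda_2\sqrt{\tilde s}/n=O_p(r_n)$.

Let $\kappa=\|\tilde\Sigma-\Sigma^0\|+p\lambda_1/n+3\rho^2=O_p(r_n)$, so that $\kappa\le1/(2\theta)$ with probability tending to one.
Step 0 has $q=t\le\rho$, and the right side of \eqref{eq:step1} is at most $\kappa$ whenever $q\le\rho$.
By induction, every iterate, and hence any limit of iterates, satisfies $q\le\rho$ and $\|C^{-1}-\Sigma^0\|\le\kappa$.
Therefore $\|\hat\delta_{kX}-\delta_{kX}^0\|\le c\rho$ and
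\[
\|\hat C_X-C_X^0\|\le\|\hat C_X\|\,\|\hat\Sigma_X-\Sigma_X^0\|\,\|C_X^0\|\le2\theta^2\kappa,
\]
which gives \eqref{eq:cons}.
\end{proof}

\end{document}
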